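\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Av}{\mathbb{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\MISE}{\mathrm{MISE}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Lower bounds and optimal rates for marginal posterior density estimators with dependent parameters in communication-free parallel computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines how accurately a marginal of the full dataset posterior can be recovered from $n$ i.i.d.\ draws of each of $M\ge2$ subset posteriors, when only the draws are available. The number $M$ and the dimension are fixed, and the subset log-densities lie in a H\"older ball of order $q$ on a cube. Kotsiopoulos, Miroshnikov and Conlon give the mean integrated squared error bound $O(n^{-2q/(2q+1)})$ for one parameter, or for independent parameters. We allow all interactions among at most $\sigma$ parameters and prove that the minimax error for one parameter has order $n^{-2q/(2q+1)}+n^{-8q/(4q+\sigma+1)}$. Their rate can therefore be kept if and only if $\sigma\le4q+3$. The second term remains even if the parameters are known to be independent under the full posterior. We also find the rate for every marginal and every known interaction structure shared by the subsets, and we determine exactly when it can be attained without knowing $q$.
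\end{abstract}

{\bf Keywords:} marginal posterior density, minimax lower bounds, logspline models, parallel algorithms.

\medskip
{\bf Mathematics Subject Classification (2010):} 62G07, 62C20, 62G20, 68W10.

\section{Introduction}

When a dataset is spread over sites that cannot pool their records, each site can still draw samples from its own posterior. Communication-free methods combine these draws once, at the end. If $p_1,\dots,p_M$ are the subset posterior densities of $\theta=(\theta_1,\dots,\theta_d)$, each formed with the $M$-th root of the prior, then the full dataset posterior is
\[
p(\theta)\propto p^*(\theta):=\prod_{m=1}^M p_m(\theta).
\]
Often only a marginal of $p$ is wanted. With draws from $p$ itself, the other coordinates could be discarded at no cost. With draws from the $p_m$ they cannot, because the marginal of a product need not be proportional to the product of the marginals.

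Neiswanger, Wang and Xing \cite{NWX} multiply $d$-dimensional kernel estimators. For $q$-smooth densities and $n$ draws per subset, they give the bound $O(n^{-2q/(2q+d)})$ for the mean integrated squared error (MISE) of the unnormalized product. Miroshnikov and Conlon \cite{MC} avoid the dimension by multiplying estimators of one-dimensional marginals, and Miroshnikov and Savelev \cite{MS} expand the MISE of the normalized kernel product for $d=1$. More recently, Carlotti, Liu and Yao \cite{CLY} estimate expectations under $p$ by regression. With their full discrepancy map, the general rate for the mean squared error is $n^{-4/(4+(M-1)d)}$.

Our starting point is the work of Kotsiopoulos, Miroshnikov and Conlon \cite{KMC}. For $d=1$ and fixed $M$, they give the bound $O(n^{-2q/(2q+1)})$ for the normalized product of logspline estimators. They note that the analysis carries over to $d>1$ when the parameters are independent. Their data example, however, concerns the shape parameter of a gamma model with unknown rate, and these two parameters are dependent a posteriori. This raises the question of how much dependence the one-dimensional rate can survive, if any method of combination is allowed.

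We measure dependence as in the multivariate logspline models of Stone \cite{Stone}. The interaction order is at most $\sigma$ if each $\log p_m$ is a sum of functions of at most $\sigma$ coordinates. Thus $\sigma=1$ is independence, and $\sigma=d$ is no restriction. Stone's rate for a whole density of this kind is $n^{-2q/(2q+\sigma)}$, which is slower than the one-dimensional rate as soon as $\sigma=2$. Marginals turn out to be much easier. Throughout, $M\ge2$ and $d$ are fixed, the draws are i.i.d., and the log-densities lie in a H\"older ball of known radius on $[0,1]^d$. We prove the following.

\begin{itemize}
\item The minimax MISE for the posterior density of $\theta_1$ has order
\[
n^{-\frac{2q}{2q+1}}+n^{-\frac{8q}{4q+\sigma+1}},
\]
with no logarithmic factors. The rate of \cite{KMC} thus extends from $\sigma=1$ to $\sigma\le4q+3$, and no further. Theorem \ref{thm:rate} gives the rate for an arbitrary marginal and an arbitrary known interaction structure common to the subsets.

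\item The second term is a lower bound near every tuple of subset posteriors in the class, even if the conditional law of $(\theta_2,\dots,\theta_d)$ given $\theta_1$ under $p$ is known. In particular, independence under the full posterior does not remove it; see Theorem \ref{thm:local}.

\item For the class of all interactions of order at most $\sigma$, one estimator attains the rate for all $q$ in a given compact interval. For general structures we give a necessary and sufficient condition for this; see Theorem \ref{thm:adapt}.
\end{itemize}

The closest earlier results concern scalar integral functionals of a density, whose squared error has order $n^{-1}+n^{-8q/(4q+d)}$ \cite{BR,BM,KP,TLRV}. There, adaptation to $q$ in the slow regime costs a logarithmic factor \cite{EL}. Among function-valued targets, two-regime minimax rates are known for heterogeneous treatment effects \cite{KBRW,LN}. Bonvini and Kennedy \cite{BK} give higher-order upper bounds for dose-response curves, which are partial integrals as our target is, and leave a matching lower bound open. We know of no earlier sharp rate for marginals of a product of densities.

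Several of our tools come from this literature. These are expansion around a pilot estimator \cite{BM,KP}, removal of high-resolution terms from multilinear statistics \cite{KP,RLTV,TLRV}, and priors with random signs \cite{BM,RTLV}, here combined with Assouad's method \cite{Tsybakov}; compare \cite{LN}. The main additions are a perturbation whose signs cancel exactly in the product, and a variance bound for arbitrary patterns of shared coordinates that sums without logarithmic loss.

Section \ref{sec:prelim} introduces the function classes and projections, and Section \ref{sec:model} formulates the estimation problem. The theorems are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. Section \ref{sec:ex} contains examples. The Appendix lists conventions and the standard facts we use.

\section{Preliminaries}\label{sec:prelim}

\subsection{Log-densities with prescribed interactions}

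Let $q>0$ and $k=\lceil q\rceil$. For a function $g$ on a unit cube, $\|g\|_{C^q}$ is the largest of the numbers
\[
\|\partial^\alpha g\|_\infty\quad(|\alpha|\le k-1),\qquad
\sup_{z\ne z'}\frac{|\partial^\alpha g(z)-\partial^\alpha g(z')|}{|z-z'|_\infty^{\,q-k+1}}\quad(|\alpha|=k-1).
\]

\begin{definition}
An interaction structure is a family $\cS$ of nonempty sets whose union is $[d]=\{1,\dots,d\}$. Let $\cH$ be the space of sums $\sum_{S\in\cS}g_S(\theta_S)$ of continuous functions on $[0,1]^d$. For $L>0$, let $\cP(q,L)$ be the set of probability densities $f$ on $[0,1]^d$ with $\log f\in\cH$ and $\|\log f\|_{C^q}\le L$.
\end{definition}

By the mean value theorem,
\begin{equation}\label{nested}
\cP(q,L)\subset\cP(q',dL)\qquad\text{for }0<q'\le q.
\end{equation}
For $S\subset[d]$, let $\Av_Sg=\int g\,d\theta_{[d]\setminus S}$. These operators commute, and $\mathrm{Id}-\Av_S$ annihilates functions of $\theta_S$. Hence
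\begin{equation}\label{Pi}
\Pi:=\mathrm{Id}-\prod_{S\in\cS}(\mathrm{Id}-\Av_S)\qquad\text{satisfies}\qquad \Pi g=g\quad(g\in\cH).
\end{equation}
The operator $\Pi$ is a signed sum of nonempty products of the $\Av_S$, $S\in\cS$. In particular it is bounded in the supremum norm.

\subsection{Projections onto piecewise polynomials}

Let $I$ be a finite set. On $L^2([0,1]^I)$, let $P_j$ be the orthogonal projection onto the functions that are polynomials of degree less than $k$ in each variable on every dyadic cube of level $j$, that is, of side $2^{-j}$. Put $\Delta_0=P_0$ and $\Delta_j=P_j-P_{j-1}$.

In the Legendre basis one sees that the kernel $\Delta_j(z,z')$ vanishes unless $z$ and $z'$ lie in the same cube of level $\max(j-1,0)$. Together with Taylor's theorem, the same representation gives
\begin{equation}\label{kernel}
|\Delta_j(z,z')|\le C2^{j|I|},\qquad \|\Delta_jv\|_\infty\le C2^{-jq}\|v\|_{C^q},\qquad v=\sum_{j\ge0}\Delta_jv,
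\end{equation}
with uniform convergence when $\|v\|_{C^q}<\infty$. Through its kernel, $\Delta_j$ also acts on finite measures.

\section{Parallel marginal estimators}\label{sec:model}

We work under two hypotheses.
\begin{itemize}
\item[\bf(H0)] The number $M\ge2$, the dimension $d$, the structure $\cS$, the radius $L>0$ and a nonempty set $T\subset[d]$ are fixed and known. The subset posteriors $p_1,\dots,p_M$ belong to $\cP(q,L)$.
\item[\bf(H1)] We observe $n$ i.i.d.\ draws from each $p_m$, independently over $m$. An estimator is any measurable, possibly randomized, function of these draws.
\end{itemize}

\begin{definition}
The unnormalized and normalized marginals of $\theta_T$ are
\[
p_T^*(\theta_T)=\int\prod_{m=1}^Mp_m(\theta)\,d\theta_{[d]\setminus T},\qquad p_T=\frac{p_T^*}{\int p_T^*}.
\]
We write $\MISE(p_T,\hat p)=\EE\|\hat p-p_T\|_2^2$ and
\[
\cR_n(\hat p;q)=\sup_{p_1,\dots,p_M\in\cP(q,L)}\MISE(p_T,\hat p),\qquad \cR_n(q)=\inf_{\hat p}\cR_n(\hat p;q).
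\]
\end{definition}

\begin{definition}
Two coordinates are adjacent if some member of $\cS$ contains both. A set $S\in\cS$ is linked to $T$ if a path of adjacent coordinates, possibly of length zero, joins $T$ to $S$. With maxima taken over the linked sets, put
\[
\tau=\max|S\cap T|,\qquad \sigma=\max|S|,\qquad \kappa=\max\big(|S|+|S\cap T|\big),
\]
and
\[
\beta=\beta(q)=\min\Big\{\frac{q}{2q+\tau},\ \frac{4q}{4q+\kappa}\Big\}.
\]
\end{definition}

Since $\tau\ge1$, we have $\beta<1/2$. The function $\beta(q)$ is Lipschitz and strictly increasing, and
\begin{equation}\label{betainv}
\frac1\beta=1+\frac{\max\{\kappa,\,4q+4\tau\}}{4q}.
\end{equation}

\begin{remark}
Every tuple in (H0) is a tuple of subset posteriors. Take a uniform prior, and let subset $m$ be one successful Bernoulli trial with success probability $e^{-L}p_m(\theta)$. As in \cite{KMC}, autocorrelation of the draws is not treated. Methods that evaluate the subset likelihoods at the combination stage fall outside (H1).
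\end{remark}

\section{Main results}\label{sec:main}

\subsection{Optimal error bound for a marginal density}

\begin{theorem}\label{thm:rate}
Assume {\rm(H0)} and {\rm(H1)}. There are constants $c,C>0$ such that the following hold for all large $n$.
\begin{itemize}
\item[(a)] Every estimator satisfies $\cR_n(\hat p;q)\ge c\,n^{-2\beta(q)}$.
\item[(b)] Some estimator, which is itself a probability density, satisfies $\cR_n(\hat p;q)\le C\,n^{-2\beta(q)}$.
\item[(c)] In particular, if $T=\{1\}$ and $\cS$ consists of all $\sigma$-element subsets of $[d]$, then
\[
\cR_n(q)\asymp n^{-\frac{2q}{2q+1}}+n^{-\frac{8q}{4q+\sigma+1}}.
\]
This is $O(n^{-2q/(2q+1)})$ if and only if $\sigma\le4q+3$.
\end{itemize}
\end{theorem}

\begin{remark}
For $|T|=1$, the estimator in (b) can be made a logspline with the number of knots used in \cite{KMC}. Consider the splines of order $k$ with $J\asymp n^{1/(2q+1)}$ equally spaced knots that are bounded by $2ML+1$. For large $n$, Jackson's theorem \cite{deBoor} places one of them within $CJ^{-q}$ of $\log p_T$. The one that is $L^2$-closest to $\log\hat p$, call it $g$, therefore satisfies $\|g-\log p_T\|_2\le2\|\log\hat p-\log p_T\|_2+CJ^{-q}$. Our $\hat p$ is bounded above and away from zero, so $e^g/\int e^g$ has the same rate.
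\end{remark}

\begin{remark}
The constants depend on $M$ and $d$. The estimator shows that the lower bound is sharp, and we make no claim about its computational cost.
\end{remark}

\subsection{Lower bound when the conditional posterior is known}

\begin{theorem}\label{thm:local}
Assume {\rm(H1)} and $M\ge2$. Let $S\in\cS$ meet $T$, let $\delta>0$, and let $p_1^0,\dots,p_M^0\in\cP(q,L)$ have normalized product $p^0$. Let $\mathcal N$ be the set of tuples of densities such that
\[
\log p_m\in\cH,\qquad\|\log p_m-\log p_m^0\|_{C^q}\le\delta\quad(1\le m\le M),
\]
and $p/p^0$ is a function of $\theta_T$ alone. Then for some $c>0$ and all large $n$,
\[
\inf_{\hat p}\sup_{\mathcal N}\MISE(p_T,\hat p)\ge c\,n^{-\frac{8q}{4q+|S|+|S\cap T|}}.
\]
\end{theorem}

\begin{remark}
Take $T=\{1\}$, $S=[d]$, and let each $p_m^0$ be a product density. For every tuple in $\mathcal N$, the parameters are independent under the full posterior, and all marginals but the first are known. For $d>4q+3$ the one-dimensional rate is still unattainable. The independence assumption in \cite{KMC} therefore cannot be read as a condition on the full posterior alone.
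\end{remark}

\subsection{Error bound for unknown smoothness}

\begin{theorem}\label{thm:adapt}
Assume {\rm(H0)} and {\rm(H1)}, let $0<q_0<q_1<\infty$, and consider the condition
\begin{equation}\label{star}
\sigma<\max\{\kappa,\ 4q_0+4\tau\}.
\end{equation}
\begin{itemize}
\item[(a)] If \eqref{star} holds, one sequence of estimators satisfies $\cR_n(\hat p;q)\le Cn^{-2\beta(q)}$ for all $q\in[q_0,q_1]$.
\item[(b)] If \eqref{star} fails, every sequence of estimators with $\cR_n(\hat p;q_1)=O(n^{-2\beta(q_1)})$ satisfies
\[
\cR_n(\hat p;q_0)\ge c\,(\log n)^{\beta(q_0)}\,n^{-2\beta(q_0)}\qquad\text{for all large }n.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Condition \eqref{star} holds whenever a largest linked set meets $T$. This covers Theorem \ref{thm:rate}(c) in both regimes, in contrast with the logarithmic price for scalar quadratic functionals \cite{EL}.
\end{remark}

\section{Proofs of the main theorems}\label{sec:proofs}

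\subsection{Proof of the lower bounds}\label{sec:lower}

We perturb $p_1$ and $p_2$ by opposite oscillations of height $a$ and wavelength $1/K$. In the product only a term of size $a^2$ survives, and the construction makes this term free of the oscillations.

All targets below take values in a fixed interval $[1/C,C]$. Truncation to this interval does not increase the error, so we assume that estimators take values there too.

We may also replace the draws by independent Poisson processes with intensities $4nf_m$, where $f_m\propto p_m$ and $\int f_m\ge1/2$. Outside an event of probability $Ce^{-cn}$, each process has at least $n$ points, and $n$ of them chosen at random are i.i.d.\ from $p_m$. Thus any estimator yields one for the Poisson experiment whose MISE is larger by at most $Ce^{-cn}$.

Fix $p_1^0,\dots,p_M^0\in\cP(q,L)$, a set $S\in\cS$, an integer $K\ge1$ and a small $\eta>0$. Put $D=S\cap T$ and $a=\eta K^{-q}$. Let $\chi\not\equiv0$ be smooth and supported in $(0,1)$, with $0\le\chi\le1$. Let $\phi$ be smooth and supported in $(-1,1)$, with $\sum_{i\in\mathbb Z}\phi(z-i)^2=1$. Define
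\[
\chi_\mu(\theta)=\prod_{t\in D}\chi(K\theta_t-\mu_t),\qquad \phi_\nu(\theta)=\prod_{t\in S\setminus D}\phi(K\theta_t-\nu_t)
\]
for $\mu\in\{0,\dots,K-1\}^D$ and $\nu\in\{0,\dots,K\}^{S\setminus D}$. Then $\sum_\nu\phi_\nu^2=1$, and the $\chi_\mu$ are supported in the disjoint slabs
\[
\Gamma_\mu=\{\theta:\ 0\le K\theta_t-\mu_t<1\text{ for all }t\in D\}.
\]
If $D=\emptyset$, there is one $\mu$ and $\Gamma_\mu$ is the whole cube. In that case we let $\chi_\mu$ be any fixed smooth function of $\theta_S$ with values in $[0,1]$.

The function $\Psi(z)=z\sqrt{(1-e^{-z^2})/z^2}$ is smooth and odd, with $|\Psi(z)|\le|z|$ and $1-\Psi(z)^2=e^{-z^2}$. For $\omega_\mu\in\{0,1\}$ and signs $\xi_{\mu\nu}$, set
\[
F^\pm_\xi=\prod_{\mu:\,\omega_\mu=1}\prod_\nu\big(1\pm\xi_{\mu\nu}\Psi(a\chi_\mu\phi_\nu)\big).
\]
Let $f_1=p_1^0F_\xi^+$, $f_2=p_2^0F^-_\xi$, $f_m=p_m^0$ for $m\ge3$, and $p_m=f_m/\int f_m$. Let $\QQ_\omega$ be the law of the Poisson processes when the signs are independent and uniform. Write $\cD(\QQ',\QQ)=\int(d\QQ'/d\QQ)^2d\QQ$.

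\begin{lemma}\label{lem:prior}
The following hold with $C$ independent of $\eta\le1$, $K$ and $n$.
\begin{itemize}
\item[(i)] $\log p_m\in\cH$, $|\log\int f_m|\le C\eta$, and $\|\log p_m-\log p_m^0\|_{C^q}\le C\eta$.
\item[(ii)] The full posterior is $p^\omega\propto p^0\exp(-a^2\sum_\mu\omega_\mu\chi_\mu^2)$, whatever the signs.
\item[(iii)] If $\omega'$ is obtained from $\omega$ by changing one entry from $0$ to $1$, then
\[
\cD(\QQ_{\omega'},\QQ_\omega)\le\exp\big(Cn^2a^4K^{-|S|-|D|}\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) The function $\log F_\xi^\pm$ depends only on $\theta_S$. It is a sum of terms $\log(1+\Psi(\pm a\chi_\mu\phi_\nu))$, and each point lies in the supports of at most $2^d$ of them. Since $\log(1+\Psi)$ is smooth and vanishes at $0$, the derivatives of $\log F_\xi^\pm$ of order $j$ are bounded by $CaK^j$ for $0\le j\le k$. Interpolating between orders $k-1$ and $k$ gives $\|\log F^\pm_\xi\|_{C^q}\le CaK^q=C\eta$. Normalization adds a constant of size $O(a)$.

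(ii) We have $F^+_\xi F^-_\xi=\prod_{\omega_\mu=1}\prod_\nu\exp(-a^2\chi_\mu^2\phi_\nu^2)$ and $\sum_\nu\phi_\nu^2=1$.

(iii) Let $\mu$ be the changed entry. Both laws are products over the slabs, and they differ only on $\Gamma_\mu$, where $\QQ_\omega$ is unperturbed. Let $\xi'$ be an independent copy of $\xi$. By \eqref{poissonLR},
\[
\cD(\QQ_{\omega'},\QQ_\omega)=\EE\exp\Big(4n\int_{\Gamma_\mu}\big[p_1^0(F^+_\xi-1)(F^+_{\xi'}-1)+p_2^0(F^-_\xi-1)(F^-_{\xi'}-1)\big]\Big).
\]
Cut $\Gamma_\mu$ along the grid of mesh $1/K$ in the coordinates $S\setminus D$. This gives $K^{|S|-|D|}$ boxes $B$ of volume $K^{-|S|}$. Write the exponent as $\sum_BX_B$.

Distinct factors of $F_\xi^\pm$ carry independent signs, so $\EE F_\xi^\pm=1$ and $\EE X_B=0$. Also $|X_B|\le Cna^2K^{-|S|}$. The variable $X_B$ involves only the signs indexed by the vertices of the grid cell of $B$. Sorting the cells by the parities of their indices therefore gives at most $2^d$ classes of independent variables. H\"older's inequality across the classes and Hoeffding's lemma within each class yield
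\[
\EE\exp\sum_BX_B\le\exp\big(CK^{|S|-|D|}(na^2K^{-|S|})^2\big).\qedhere
\]
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:local}}
\begin{proof}
Here $D\ne\emptyset$. Take $K=\lceil n^{2/(4q+|S|+|D|)}\rceil$. For small $\eta$, Lemma \ref{lem:prior} shows that all the tuples lie in $\mathcal N$ and that $\cD(\QQ_{\omega'},\QQ_\omega)\le2$ in (iii). Neighboring laws are then within $1/2$ in total variation. Moreover,
\[
\log p_T^\omega=\log p_T^0-a^2\sum_\mu\omega_\mu\chi_\mu^2+\mathrm{const}(\omega).
\]
Regard the slabs as subsets of $[0,1]^T$. To remove the constant, use the seminorms $|g|_\mu^2=\min_{b\in\mathbb R}\int_{\Gamma_\mu}(g-b)^2$. Since $\hat p$ and $p_T^\omega$ are bounded away from zero,
\[
\|\hat p-p_T^\omega\|_2^2\ge c\sum_\mu|\log\hat p-\log p_T^\omega|_\mu^2.
\]
If $\omega$ and $\omega'$ differ only at $\mu$, then $|\log p_T^\omega-\log p_T^{\omega'}|_\mu^2=c_\chi a^4K^{-|D|}$, where $c_\chi>0$ because $\chi^2$ is not constant. By \eqref{twopoint},
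\[
\EE_\omega|\log\hat p-\log p_T^\omega|_\mu^2+\EE_{\omega'}|\log\hat p-\log p_T^{\omega'}|_\mu^2\ge\tfrac14c_\chi a^4K^{-|D|}.
\]
Average over $\omega$ and sum over the $K^{|D|}$ slabs. The average MISE is at least $ca^4\asymp K^{-4q}$, which is the stated bound.
\end{proof}

A large interaction is harmful even if it does not involve $\theta_T$, as long as it is linked to $T$.

\begin{lemma}\label{lem:path}
Let $S$ be linked to $T$ and disjoint from $T$. One can choose the function $\chi_\mu$ and smooth densities $p_m^0$, with $\log p_m^0\in\cH$ arbitrarily small in any given H\"older norm, so that the marginals for $\omega=0$ and $\omega=1$ satisfy $\|p_T^1-p_T^0\|_2\ge ca^2$ for all small $a$.
\end{lemma}

\begin{proof}
Let $t_0\in T,t_1,\dots,t_l\in S$ be a shortest path. Its vertices are distinct, and only $t_0$ lies in $T$. With $h(z)=2z-1$ and a small fixed $\eta_0>0$, put
\[
p_1^0=\prod_{i=1}^l\big(1+\eta_0h(\theta_{t_{i-1}})h(\theta_{t_i})\big),\qquad p_m^0=1\ \ (m\ge2),\qquad\chi_\mu^2=\frac{2+h(\theta_{t_l})}3.
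\]
Integrate out $\theta_{t_l},\dots,\theta_{t_1}$ in turn, using $\int h=0$ and $\int h^2=1/3$. This shows that $p_T^0=1$ and that the conditional mean of $h(\theta_{t_l})$ given $\theta_T$ under $p^0$ is $(\eta_0/3)^lh(\theta_{t_0})$. By Lemma \ref{lem:prior}(ii),
\[
p_T^1=1-\tfrac13a^2(\eta_0/3)^lh(\theta_{t_0})+O(a^4).\qedhere
\]
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:rate}(a)}
\begin{proof}
Choose a linked $S$ with $|S|+|S\cap T|=\kappa$. If $S$ meets $T$, apply Theorem \ref{thm:local} with uniform $p_m^0$ and $\delta=L$. Otherwise use Lemma \ref{lem:path} with $\|\log p_m^0\|_{C^q}\le L/2$, and take $K=\lceil n^{2/(4q+\kappa)}\rceil$ and $\eta$ small. Then Lemma \ref{lem:prior} and \eqref{twopoint} give a MISE of at least $ca^4$. In both cases $\cR_n(q)\ge cn^{-8q/(4q+\kappa)}$.

The other bound is the classical one. Choose $S$ with $|D|=\tau$ and take $K=\lceil n^{1/(2q+\tau)}\rceil$. Let $f_1=\exp(-a\sum_\mu\omega_\mu\chi_\mu^2)$ and $f_m=1$ for $m\ge2$. For small $\eta$ the normalized densities lie in $\cP(q,L)$. By \eqref{poissonLR}, neighboring laws satisfy $\cD\le\exp(4na^2K^{-\tau})\le2$. The proof of Theorem \ref{thm:local}, with $a$ in place of $a^2$, gives $\cR_n(q)\ge ca^2\asymp n^{-2q/(2q+\tau)}$.
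\end{proof}

\subsection{Proof of the upper bound}\label{sec:upper}

In this subsection $q$ ranges over a compact interval $[q_0,q_1]\subset(0,\infty)$, possibly a single point. All constants are uniform in $q$.

We may assume that every set in $\cS$ is linked to $T$. Indeed, the union of the linked sets contains $T$ and is disjoint from the unlinked sets. Each $p_m$ thus factors into two marginal densities, and $p_T$ depends only on the factors containing $\theta_T$. The logarithms of these factors again have $C^q$ norm at most $L$, so the other coordinates can be discarded.

We first estimate multilinear forms, and then approximate $p_T^*$ by a finite sum of them. Let $V\supset T$ be finite, and let $I_1,\dots,I_r\subset V$ be nonempty sets with
\begin{equation}\label{sizes}
|I_i\cap T|\le\tau,\qquad|I_i|\le\sigma,\qquad\kappa_i:=|I_i|+|I_i\cap T|\le\kappa.
\end{equation}
For a known function $w$ on $[0,1]^V$ with $|w|\le B$, put
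\[
\Lambda[v_1,\dots,v_r](\theta_T)=\int w(\theta)\prod_{i=1}^rv_i(\theta_{I_i})\,d\theta_{V\setminus T}.
\]

A \emph{weighted sample of $v$ of size $N$} is a random measure $\hat v=N^{-1}\sum W\delta_Z$, where the pairs $(Z,W)$ form a finite Poisson process, $0\le W\le B$, and $\EE\int\varphi\,d\hat v=\int\varphi v$ for bounded $\varphi$. If $\|v\|_\infty\le B$, Campbell's formula gives
\begin{equation}\label{cov}
\Big|\operatorname{Cov}\Big(\int\varphi\,d\hat v,\int\psi\,d\hat v\Big)\Big|\le\frac{B^2}N\int|\varphi\psi|.
\end{equation}

Call a random function on $[0,1]^T$ \emph{$j_0$-local} if its restrictions to any family of dyadic cubes of level $j_0$ that pairwise differ in every coordinate are mutually independent. A pointwise function of independent $j_0$-local functions is $j_0$-local. This notion is needed only for Theorem \ref{thm:adapt}.

\begin{lemma}\label{lem:form}
Suppose that $\|v_i\|_{C^q}\le B$ and that independent weighted samples of $v_1,\dots,v_r$ of size $N\ge1$ are given. There is an estimator $\hat\Lambda$ of $\Lambda=\Lambda[v_1,\dots,v_r]$ with the following properties.
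\begin{itemize}
\item[(a)] $\sup_{\theta_T}\EE(\hat\Lambda-\Lambda)^2\le CN^{-2\beta}$.
\item[(b)] Suppose that \eqref{star} holds. For every sufficiently small $\epsilon>0$ and $j_0=\lfloor\epsilon\log_2N\rfloor$, we have $\hat\Lambda-\Lambda=X+Y$, where $X$ is $j_0$-local and
\[
\sup_{\theta_T}\EE X^2\le CN^{-2\beta},\qquad\sup_{\theta_T}\EE Y^2\le CN^{-2\beta-2\epsilon}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: the estimator.} For nonempty $A\subset[r]$ and $\jj\in\mathbb N_0^r$, let $I_A=\bigcup_{i\in A}I_i$ and
\[
E_A(\jj)=\sum_{i\in A}|I_i|j_i-\sum_{t\in I_A\setminus T}\max\{j_i:\ i\in A,\ t\in I_i\}.
\]
Put
\[
b(\jj)=2^{-q(j_1+\dots+j_r)},\qquad\rho_A(\jj)=N^{-|A|}\,2^{E_A(\jj)+2q\sum_{i\in A}j_i}.
\]
Let $\mathcal J$ be the set of $\jj$ with $\rho_A(\jj)\le1$ for all nonempty $A$. It is finite, since $\rho_{\{i\}}(\jj)\ge N^{-1}2^{2qj_i}$. Define
\[
\hat\Lambda=\sum_{\jj\in\mathcal J}\Lambda[\Delta_{j_1}\hat v_1,\dots,\Delta_{j_r}\hat v_r].
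\]

\emph{Step 2: bias and variance.} Let $G_{A,\jj}$ be the form with arguments $\Delta_{j_i}(\hat v_i-v_i)$ for $i\in A$ and $\Delta_{j_i}v_i$ for $i\notin A$. By multilinearity and \eqref{kernel},
\begin{equation}\label{decomp}
\hat\Lambda-\Lambda=\sum_{A\ne\emptyset}\sum_{\jj\in\mathcal J}G_{A,\jj}-\sum_{\jj\notin\mathcal J}G_{\emptyset,\jj},\qquad|G_{\emptyset,\jj}|\le Cb(\jj).
\end{equation}
By \eqref{kernel} and \eqref{cov},
\[
\big|\operatorname{Cov}\big(\Delta_j\hat v_i(z),\Delta_j\hat v_i(z')\big)\big|\le CN^{-1}2^{j|I_i|}\,\mathbf 1\{|z-z'|_\infty\le2^{1-j}\}.
\]
Write $\EE G_{A,\jj}^2$ as an integral over $\theta_{V\setminus T}$ and a second copy $\theta'_{V\setminus T}$. By independence, the integrand contains the product of these covariances over $i\in A$. For each $t\in I_A\setminus T$, the indicators confine $(\theta_t,\theta'_t)$ to a set of area at most $4\cdot2^{-\max\{j_i:\,i\in A,\,t\in I_i\}}$. Each $i\notin A$ contributes at most $C2^{-2qj_i}$. Hence
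\[
\EE G_{A,\jj}^2\le CN^{-|A|}2^{E_A(\jj)}\prod_{i\notin A}2^{-2qj_i}=Cb(\jj)^2\rho_A(\jj).
\]
Every $\jj\notin\mathcal J$ has $\rho_A(\jj)>1$ for some $A$. At each $\theta_T$, the sum of the $L^2(\PP)$ norms of all terms in \eqref{decomp} is therefore at most
\begin{equation}\label{mainsum}
C\sum_{A\ne\emptyset}\ \sum_{\jj\in\mathbb N_0^r}b(\jj)\min\{1,\rho_A(\jj)^{1/2}\}.
\end{equation}

\emph{Step 3: the exponents.} For $|A|=s\ge1$ put
\[
e(A)=\sum_{i\in A}|I_i|-|I_A\setminus T|\ge0,\qquad\beta_A=\frac{s^2q}{2sq+e(A)}.
\]
We claim that $\beta_A\ge\beta$. For $s=1$ this holds because $e(\{i\})=|I_i\cap T|\le\tau$. For $s\ge2$, the inequality $|I_A\setminus T|\ge s^{-1}\sum_{i\in A}|I_i\setminus T|$ gives
\[
e(A)\le\sum_{i\in A}\Big(|I_i\cap T|+\frac{s-1}s|I_i\setminus T|\Big)\le\frac{s-1}s\sum_{i\in A}\kappa_i.
\]
Let $\bar\kappa_A\le\kappa$ be the average of $\kappa_i$ over $A$. Since $(s-1)/s^2\le1/4$,
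\begin{equation}\label{betaA}
\frac1{\beta_A}\le\frac2s+\frac{s-1}{s^2}\,\frac{\bar\kappa_A}q\le1+\frac{\bar\kappa_A}{4q},
\end{equation}
and the claim follows from \eqref{betainv}.

Call $A$ \emph{remote} if $I_i\cap T=\emptyset$ for some $i\in A$. Under \eqref{star}, remote sets satisfy $\beta_A>\beta$. Indeed, for $s=1$ we have $\beta_A=1/2$. For $s\ge2$, the index in question has $\kappa_i\le\sigma$, so $\bar\kappa_A<\max\{\kappa,4q+4\tau\}$ in \eqref{betaA}. By continuity the gap is uniform on $[q_0,q_1]$.

\emph{Step 4: summation.} Fix $A$ with $|A|=s$. In \eqref{mainsum}, the sums over $j_i$ with $i\notin A$ are geometric. For the others it suffices to treat one ordering $j_{i_1}\ge\dots\ge j_{i_s}$. Let $A_l=\{i_1,\dots,i_l\}$, let $u_l=j_{i_l}-j_{i_{l+1}}$ for $l<s$, and let $u_s=j_{i_s}$. Then
\[
\sum_{i\in A}j_i=\sum_{l=1}^sl\,u_l,\qquad E_A(\jj)=\sum_{l=1}^se(A_l)\,u_l.
\]
Consequently, for $0<\alpha<1/2$,
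\begin{equation}\label{gamma}
2^{-q\sum_{i\in A}j_i}\rho_A^{\alpha/s}=N^{-\alpha}\,2^{-\sum_l\gamma_l(\alpha)u_l},\qquad\gamma_l(\alpha)=lq\Big(1-\frac{l\alpha}{s\beta_{A_l}}\Big).
\end{equation}
Step 3 gives $\gamma_s(\beta)\ge0$, and $\gamma_l(\beta)\ge lq(1-l/s)\ge q/2$ for $l<s$. Now write
\[
\min\{1,\rho_A^{1/2}\}=\rho_A^{\beta/s}\min\{\rho_A^{-\beta/s},\ \rho_A^{1/2-\beta/s}\}.
\]
Increasing $u_s$ by one multiplies $\rho_A$ by a fixed factor of at least $2^{2q}$. Since $0<\beta/s<1/2$, the sum of the last minimum over $u_s$ is bounded by two geometric series, uniformly in $N$ and $u_1,\dots,u_{s-1}$. By \eqref{gamma}, the sum over the remaining $u_l$ is at most $CN^{-\beta}$. Hence \eqref{mainsum} is at most $CN^{-\beta}$, which proves (a).

\emph{Step 5: locality.} Let $Y$ be the sum of those $G_{A,\jj}$ in \eqref{decomp} with $A\ne\emptyset$ for which $A$ is remote or $\min_{i\in A}j_i\le j_0$. Let $X$ be the rest. Step 4 bounds $\EE X^2$.

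Take $\alpha=\beta+2\epsilon$. For small $\epsilon$ we have $\alpha<1/2$, $\gamma_l(\alpha)\ge q/4$ for $l<s$, and $\gamma_s(\alpha)\ge-1$. For remote $A$ we also have $\gamma_s(\alpha)\ge\epsilon$. Use $\min\{1,\rho_A^{1/2}\}\le\rho_A^{\alpha/s}$ and \eqref{gamma}. Remote sets contribute at most $CN^{-\alpha}$ to $(\EE Y^2)^{1/2}$. Terms with $u_s\le j_0$ contribute at most $CN^{-\alpha}2^{j_0}\le CN^{-\beta-\epsilon}$.

Every random factor in $X$ has $I_i\cap T\ne\emptyset$ and $j_i>j_0$. For $\theta_T$ in a dyadic cube $\prod_{t\in T}Q_t$ of level $j_0$, such a factor uses only the points of sample $i$ with $Z_t\in Q_t$ for all $t\in I_i\cap T$. Cubes that differ in every coordinate thus use disjoint parts of each Poisson process. Hence $X$ is $j_0$-local.
\end{proof}

The densities $p_m$ themselves need not satisfy \eqref{sizes}, since they depend on all $d$ coordinates. The next result expresses $p_T^*$ through functions of the groups $\theta_S$, $S\in\cS$, for which weighted samples are available.

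\begin{proposition}\label{prop:reduce}
Fix an integer $\ell\ge0$. There are an event $\mathcal E$ determined by the first $\lfloor n/2\rfloor$ draws of each subset, with $\PP(\mathcal E^c)\le Cn^{-2}$, and random functions $\hat g_1,\dots,\hat g_{4\ell+1}$ with the following properties.
\begin{itemize}
\item[(i)] They coincide with estimators outside an event of probability $Ce^{-cn}$.
\item[(ii)] Conditionally on those first draws, they are independent. On $\mathcal E$, each error $\hat g_i-p_T^*$ conditionally satisfies conclusions (a) and (b) of Lemma \ref{lem:form}, with a common $N\asymp n$ and a common $\epsilon$ that does not depend on $\ell$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: a crude pilot.} From the first $\lfloor n/2\rfloor$ draws of $p_m$, form the histogram $\check p_m$ with $\lceil n^{1/(4d)}\rceil$ equal bins per coordinate. Let $\mathcal E$ be the event that all cell frequencies are within $n^{-1/3}$ of their means. Hoeffding's inequality gives $\PP(\mathcal E^c)\le Cn^{-2}$. On $\mathcal E$ we have $\|\check p_m-p_m\|_\infty\le Cn^{-\gamma}$, where $\gamma=\min(q_0,1)/(12d)$.

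By the Arzel\`a--Ascoli theorem, $\cP(q,L)$ contains a finite $n^{-1}$-net for the supremum norm. Let $\tilde p_m$ be a point of this net closest to $\check p_m$, and put $u_m=\log(p_m/\tilde p_m)$. Then $u_m\in\cH$ and $\|u_m\|_{C^q}\le2L$. On $\mathcal E$,
\[
\delta:=\max_m\|u_m\|_\infty\le Cn^{-\gamma}.
\]
From now on we condition on the first draws.

\emph{Step 2: inversion.} Fix an integer $R\ge1/\gamma$ and let $\Phi(z)=\sum_{i=2}^Rz^i/i!$. By \eqref{Pi},
\[
u_m=\Pi e^{u_m}-1-\Pi(e^{u_m}-1-u_m).
\]
Define $U_{m,0}=0$ and $U_{m,l+1}=\Pi e^{u_m}-1-\Pi\Phi(U_{m,l})$. We claim that $\|U_{m,l}-u_m\|_\infty\le C\delta^{l+1}$ for $0\le l\le R$. This is clear for $l=0$. If it holds for some $l<R$, then $\|U_{m,l}\|_\infty\le C\delta$, because $\delta\le2L$. Since $\Phi'(0)=0$,
\[
\|U_{m,l+1}-u_m\|_\infty\le C\|\Phi(U_{m,l})-\Phi(u_m)\|_\infty+C\delta^{R+1}\le C\delta^{l+2}.
\]
With $w=\prod_m\tilde p_m$ we have $p^*=w\exp(\sum_mu_m)$. Hence, on $\mathcal E$ and uniformly in $\theta_T$,
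\begin{equation}\label{approx}
p_T^*=\int w\sum_{i=0}^R\frac1{i!}\Big(\sum_mU_{m,R}\Big)^i\,d\theta_{[d]\setminus T}+O(n^{-1}).
\end{equation}

\emph{Step 3: multilinear structure.} For $S\in\cS$ let $v_{m,S}=\Av_Se^{u_m}$. These functions have $C^q$ norms bounded by a constant. Call a function of $\theta_{[d]}$ a \emph{monomial} if it equals
\[
\int\prod_{i=1}^rv_{m_i,S_i}\big((\theta_{\pi_i(t)})_{t\in S_i}\big)\,d\theta_{V\setminus[d]},
\]
where $r\ge0$, $V\supset[d]$ is finite, and each $\pi_i:S_i\to V$ is an injection with $\pi_i(t)=t$ or $\pi_i(t)\notin[d]$ for every $t$.

A product of monomials is a monomial, once their auxiliary variables are given distinct labels. Each $\Av_S$ also maps monomials to monomials, since it replaces the coordinates outside $S$ by new auxiliary variables. Finally, $\Pi e^{u_m}$ is a linear combination of monomials, by the description of $\Pi$ after \eqref{Pi}.

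It follows that the integral in \eqref{approx} is a known function plus a linear combination of forms $\Lambda[v_{m_1,S_1},\dots,v_{m_r,S_r}]$ with $I_i=\pi_i(S_i)$. The coefficients and the index sets depend only on $M$, $\cS$ and $R$. Since $|I_i|=|S_i|$ and $I_i\cap T\subset S_i\cap T$, condition \eqref{sizes} holds.

\emph{Step 4: weighted samples.} Split the remaining draws of each subset into a fixed number of blocks of equal length $2N\asymp n$. Assign a separate block to each factor of each form in each of the $4\ell+1$ copies. From each block use an independent Poisson$(N)$ number of draws, continuing the block with fictitious i.i.d.\ draws if necessary. Fictitious draws are needed with probability at most $Ce^{-cn}$.

A draw $\theta$ from $p_m$ gives the pair $Z=\theta_S$, $W=1/\tilde p_m(\theta)\le e^L$, and
\[
\EE[W\varphi(Z)]=\int\varphi(\theta_S)e^{u_m}\,d\theta=\int\varphi\,v_{m,S}.
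\]
The blocks therefore supply independent weighted samples. Apply Lemma \ref{lem:form} to each form and take the linear combination. The remainder in \eqref{approx} is conditionally deterministic, so it can be included in $X$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:rate}(b) and (c)}
\begin{proof}
Given a function $\hat g$, truncate it to the interval $[e^{-ML},e^{ML}]$, which contains the range of $p_T^*$, and normalize. The resulting density $\hat p$ satisfies
\begin{equation}\label{normalize}
\|\hat p-p_T\|_2\le C\min\{1,\|\hat g-p_T^*\|_2\}.
\end{equation}
Apply this to $\hat g_1$ from Proposition \ref{prop:reduce} with $\ell=0$, and output the uniform density if a block is too short. The MISE is at most $C(n^{-2\beta}+n^{-2}+e^{-cn})$, which proves (b). Part (c) is the case $\tau=1$, $\kappa=\sigma+1$.
\end{proof}

\subsection{Proof of the bounds for unknown smoothness}

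For (a), we use medians \cite{NY} to turn second moments into higher moments, and locality to concentrate the integrated error. Lepski's rule \cite{Lepski} then needs no logarithmic margin. Part (b) follows the constrained risk argument of \cite{BL,EL}.

\medskip
\noindent{\bf Proof of Theorem \ref{thm:adapt}}
\begin{proof}
(a) Fix $q\in[q_0,q_1]$. Apply Proposition \ref{prop:reduce} with $dL$ in place of $L$ and with $\ell\ge\max(2,4/\epsilon)$. Work conditionally on the first draws, on $\mathcal E$. Write $\hat g_i-p_T^*=X_i+Y_i$, and let $\hat g$ be the pointwise median of the $\hat g_i$.

At each point, let $X^*$ be the $(\ell+1)$-th largest of the $|X_i|$, and define $Y^*$ in the same way. At least $2\ell+1$ of the $4\ell+1$ errors are bounded by $X^*+Y^*$, so
\[
|\hat g-p_T^*|\le X^*+Y^*.
\]
By independence and Chebyshev's inequality, $\PP(X^*>yn^{-\beta})\le Cy^{-2\ell-2}$ at each point. The same bound holds for $\PP(Y^*>yn^{-\beta-\epsilon})$. Hence
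\[
\EE(X^*)^{2\ell}\le Cn^{-2\ell\beta},\qquad\EE(Y^*)^{2\ell}\le Cn^{-2\ell(\beta+\epsilon)}.
\]
By the inequalities of Jensen and Markov, $\PP(\|Y^*\|_2>n^{-\beta})\le Cn^{-2\ell\epsilon}\le Cn^{-2}$.

The function $X^*$ is $j_0$-local. Let $K=2^{j_0}\asymp n^\epsilon$. For each dyadic cube $Q$ of level $j_0$, put $H_Q=n^{2\beta}|Q|^{-1}\int_Q(X^*)^2$, so that $\EE H_Q^\ell\le C$. Index the cubes by $(\mathbb Z/K\mathbb Z)^T$ and group them into cosets of the subgroup generated by $(1,\dots,1)$. Within a coset, the $K$ variables $H_Q$ are independent. By \eqref{MZ}, their centered average has $L^\ell(\PP)$ norm at most $CK^{-1/2}$.

By Minkowski's inequality, the same bound holds for the centered average over all cubes. That average is $n^{2\beta}(\|X^*\|_2^2-\EE\|X^*\|_2^2)$. Thus $\|X^*\|_2\le Cn^{-\beta}$ outside an event of probability $CK^{-\ell/2}\le Cn^{-2}$.

Truncating and normalizing as in \eqref{normalize}, we obtain bounded estimators $\hat p^{(q)}$ and a constant $C_*$ such that
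\begin{equation}\label{hp}
\PP\big(\|\hat p^{(q)}-p_T\|_2>C_*n^{-\beta(q)}\big)\le Cn^{-2}
\end{equation}
for all $q\in[q_0,q_1]$ and all $p_1,\dots,p_M\in\cP(q,dL)$.

Consider the grid points $q_0+i/\log n$ in $[q_0,q_1]$. Let $\hat q$ be the largest one for which
\[
\|\hat p^{(\hat q)}-\hat p^{(q')}\|_2\le2C_*n^{-\beta(q')}\qquad\text{for all grid points }q'\le\hat q,
\]
and set $\hat p=\hat p^{(\hat q)}$. Suppose that all $p_m$ lie in $\cP(q,L)$, and let $q^-$ be the largest grid point not exceeding $q$. By \eqref{nested} and \eqref{hp}, with probability at least $1-Cn^{-2}\log n$, every $\hat p^{(q')}$ with $q'\le q^-$ on the grid is within $C_*n^{-\beta(q')}$ of $p_T$. On this event $\hat q\ge q^-$, and
\[
\|\hat p-p_T\|_2\le3C_*n^{-\beta(q^-)}\le Cn^{-\beta(q)},
\]
because $\beta$ is Lipschitz and $q-q^-\le1/\log n$. Off this event the loss is bounded. This proves (a).

(b) Since $\kappa\ge\sigma$ always, the failure of \eqref{star} means that $\kappa=\sigma$ and $\beta(q_0)=4q_0/(4q_0+\sigma)$. A linked set $S$ with $|S|=\sigma$ is then disjoint from $T$. Use Lemma \ref{lem:path} with all $p_m^0$ in $\cP(q_1,L)\cap\cP(q_0,L/2)$. Take
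\[
K=\big\lceil(n^2/\log n)^{1/(4q_0+\sigma)}\big\rceil,\qquad a=\eta K^{-q_0}.
\]
For small $\eta$, Lemma \ref{lem:prior} places the perturbed densities in $\cP(q_0,L)$ and gives $\cD(\QQ_1,\QQ_0)\le n^{C\eta^4}$. Fix $\eta$ so that also $C\eta^4<\beta(q_1)-\beta(q_0)$.

Put $\delta_n=\frac12\|p_T^1-p_T^0\|_2$, so that $\delta_n^2\ge c(\log n)^{\beta(q_0)}n^{-2\beta(q_0)}$. In the Poisson experiment let $\mathcal B=\{\|\hat p-p_T^0\|_2>\delta_n\}$. The assumed bound at $q_1$ and Markov's inequality give $\QQ_0(\mathcal B)=O(n^{-2\beta(q_1)+2\beta(q_0)})$. By the Cauchy--Schwarz inequality,
\[
\QQ_1(\mathcal B)^2\le\QQ_0(\mathcal B)\,\cD(\QQ_1,\QQ_0)\to0.
\]
Outside $\mathcal B$ we have $\|\hat p-p_T^1\|_2\ge\delta_n$. The MISE under $\QQ_1$ is therefore at least $\delta_n^2/2$ for large $n$, and the same holds for at least one choice of the signs.
\end{proof}

\section{Examples}\label{sec:ex}

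\subsection{Unrestricted dependence}

Let $\cS=\{[d]\}$ and $T=\{1\}$. Take $q=4$, which corresponds to the cubic splines in the experiments of \cite{KMC}. The table gives the exponent of $1/n$ in the minimax MISE for the marginal and, for comparison, for the joint density ($T=[d]$).
\[
\begin{array}{c|ccccc}
d&1&2&19&20&47\\\hline
\text{marginal}&8/9&8/9&8/9&32/37&1/2\\
\text{joint}&8/9&4/5&8/27&2/7&8/55
\end{array}
\]
The rate $n^{-8/9}$ is attainable with up to $19$ arbitrarily dependent parameters, and it is unattainable with $20$.

\subsection{Estimators that use one coordinate}

The other coordinates of the draws are needed as soon as $\sigma=2$. Let $d=M=2$, $h(z)=2z-1$ and $p_{1,2}=1\pm\eta h(\theta_1)h(\theta_2)$, with $\eta>0$ small. All one-dimensional subset marginals are uniform, while
\[
p_{\{1\}}=\frac{1-\eta^2h^2/3}{1-\eta^2/9},\qquad\|p_{\{1\}}-1\|_2^2\ge\frac{4\eta^4}{405}.
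\]
An estimator that uses only the first coordinates has the same law here as for $p_1=p_2=1$. By \eqref{twopoint}, its MISE is at least $\eta^4/405$ in one of the two cases, for every $n$. This applies to the product of marginal logspline estimators, however its knots are chosen from those coordinates.

\subsection{Two hierarchical structures}

Let $\cS=\{\{t,d\}:t<d\}$ and $T=[d-1]$, so that the parameters of interest are conditionally independent given a hyperparameter $\theta_d$. Here $\tau=1$ and $\kappa=3$. Their joint marginal is a density of $d-1$ generally dependent variables, and its minimax MISE is nevertheless of order $n^{-2q/(2q+1)}$.

Now let $d\ge4$, $\cS=\{\{1,2\},\{2,\dots,d\}\}$ and $T=\{1\}$. Here $\tau=1$ and $\sigma=\kappa=d-1$. The one-dimensional rate holds if and only if $d\le4q+5$. Adaptation over $[q_0,q_1]$ without loss is possible if and only if $d<4q_0+5$.

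\section{Appendix}

\subsection{Notation and conventions}

For a set $I$ of labels, $\theta_I=(\theta_t)_{t\in I}$. Integrals without a stated domain are over unit cubes. The positive constants $c$ and $C$ may change from line to line. They depend on the fixed quantities in each statement, but not on $n$, $N$, $K$ or the unknown densities. We write $a_n\asymp b_n$ if $c\le a_n/b_n\le C$ for large $n$. Comparable sample sizes $D_1n\le N_m\le D_2n$, as in \cite{KMC}, give the same rates, since surplus draws can be ignored.

\subsection{Standard facts}

For a Poisson process with finite intensity measure $\lambda$, the sums of bounded functions $\varphi$ and $\psi$ over its points have covariance $\int\varphi\psi\,d\lambda$. This is Campbell's formula \cite{Kingman}. If $\mathcal L_f$ is the likelihood ratio of the intensity $f$ with respect to $f_0>0$, the exponential form of the same formula gives
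\begin{equation}\label{poissonLR}
\EE_{f_0}[\mathcal L_f\mathcal L_{f'}]=\exp\int\frac{(f-f_0)(f'-f_0)}{f_0}.
\end{equation}

For a seminorm $|\cdot|$, targets $g,g'$, laws $\QQ,\QQ'$ and any estimator $\hat g$,
\begin{equation}\label{twopoint}
\EE_\QQ|\hat g-g|^2+\EE_{\QQ'}|\hat g-g'|^2\ge\tfrac12|g-g'|^2\big(1-\mathrm{TV}(\QQ,\QQ')\big).
\end{equation}
This follows by integrating $|\hat g-g|^2+|\hat g-g'|^2\ge\frac12|g-g'|^2$ against $\min(d\QQ,d\QQ')$. Moreover, $\mathrm{TV}(\QQ,\QQ')\le\frac12\sqrt{\cD(\QQ',\QQ)-1}$.

Hoeffding's lemma states that $\EE e^X\le e^{b^2/2}$ if $\EE X=0$ and $|X|\le b$. For independent centered $H_1,\dots,H_K$ and $\ell\ge2$, the Marcinkiewicz--Zygmund inequality gives
\begin{equation}\label{MZ}
\Big\|\sum_{i=1}^KH_i\Big\|_{L^\ell(\PP)}\le C_\ell\sqrt K\,\max_i\|H_i\|_{L^\ell(\PP)}.
\end{equation}

\end{document}
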